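# Margin Maximizing Losses with Different Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the regularized paths of the exponential and logistic losses both attain the maximal margin $\gamma$, and their limits are commonly regarded as one model. We determine how much they share when the margin maximizer is not unique. For every norm penalty, their normalized training margins agree asymptotically once truncated at $3\gamma$. The constant 3 cannot be improved. On an explicit sample of 27 points, globally optimal two-layer ReLU networks without biases converge, as weight decay vanishes, to a different classifier for each loss. The two classifiers disagree on one sixth of all input directions. We also characterize the finite-dimensional norms under which all continuous, positive losses satisfying the condition of Rosset, Zhu and Hastie have the same limiting margins on every separable sample. They are the norms with a locally nonconical unit ball.

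## 1 Introduction

Consider a sample $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i=\pm1$, a feature map $h$ into $\mathbb R^d$, and a norm on $\mathbb R^d$. Writing $z_i=y_ih(\mathbf x_i)$, the regularized path of a loss $C$ is

$$\hat\beta(\lambda)\in\arg\min_\beta\sum_iC(\beta\cdot z_i)+\lambda\|\beta\|. \tag{1}$$

We assume throughout that the sample is separable, so that $\gamma=\max_{\|\beta\|=1}\min_i\beta\cdot z_i>0$. The *normalized margins* of the path are $\rho_i^C(\lambda)=\hat\beta(\lambda)\cdot z_i/\|\hat\beta(\lambda)\|$.

This setting covers the $l_1$ penalty on a compact infinite dictionary, where $\beta$ is a signed measure [9]. In that case the margin vector solves a finite-dimensional problem of the form (1), whose unit ball is the symmetric convex hull of the dictionary's margin vectors.

Rosset, Zhu and Hastie [10] proved that $\min_i\rho_i^C(\lambda)\to\gamma$ as $\lambda\to0$ for every positive, non-increasing loss satisfying

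$$\lim_{t\to\infty}\frac{C((1-\epsilon)t)}{C(t)}=\infty\quad\text{for all }\epsilon>0. \tag{2}$$

They work with $l_p$ norms, but their argument applies to any norm. If the margin maximizer is unique, all these losses therefore lead to the same model. The main examples are $C_e(m)=e^{-m}$ and $C_l(m)=\log(1+e^{-m})$.

Our question is how far this conclusion extends without uniqueness. Beyond the smallest margin, what do two such paths have in common?

For a finite dictionary with the $l_1$ penalty, ties are broken by the second smallest margin, then the third, and so on [11, 1]. Related results for homogeneous models appear in [7]. Abernethy, Schapire and Syed [1] showed that this lexicographic description of exponential loss minimization can fail on convex sets other than polytopes. That leaves open whether $C_e$ and $C_l$ always break ties *in the same way*. One would expect so, since their relative difference is exponentially small. Ji et al. [6] obtained loss-dependent limits and a non-convergent path for the $l_2$ penalty, but they used losses that violate (2).

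We show that $C_e$ and $C_l$ share their margins up to the level $3\gamma$, and in general no further. Section 2 proves the agreement, with threshold $(2s-1)\gamma$ for strictly convex losses whose slope is within $O(e^{-sm})$ of that of $C_e$. Section 3 contains our main construction, a sample for ReLU networks on which this threshold is attained, for each $s>1$. Section 4 identifies exactly the norms for which uniqueness can be dropped altogether.

## 2 Agreement up to three times the margin

Write $g=-C'$. Say that $C$ has *order* $s>1$ if it is differentiable, strictly convex, vanishes at infinity, and

$$g(m)=e^{-m}+O(e^{-sm})\quad\text{as }m\to\infty.$$

The order is *exact* if $e^{sm}(g(m)-e^{-m})$ tends to a limit $c\ne0$. The logistic loss has exact order 2, and $e^{-m}+e^{-sm}$ has exact order $s$.

For such losses, the solutions of (1) are characterized by

$$\sum_i g(m_i)z_i\in\lambda\,\partial\|\beta\|,\qquad m_i=\beta\cdot z_i. \tag{3}$$

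We call $g(m_i)$ the *weight* of observation $i$. By strict convexity, all solutions have the same margins and weights. Implied constants below may depend on the sample, the norm and the loss.

**Theorem 2.1** *Let $C$ have order $s$. For every norm, every separable sample and every $i$, as $\lambda\to0$,*

$$\min\{\rho_i^C(\lambda),(2s-1)\gamma\}-\min\{\rho_i^{C_e}(\lambda),(2s-1)\gamma\}=O\!\left(\frac1{\log(1/\lambda)}\right).$$

*For the logistic loss the truncation level is $3\gamma$.*

**Proof** Put $t=\log(1/\lambda)$. We first find the scale of the solutions.

**Lemma 2.2** *For both losses, $\min_im_i=t+O(1)$ and $\|\hat\beta(\lambda)\|=t/\gamma+O(1)$.*

**Proof** For small $\lambda$ the solution is nonzero, so the left side of (3) has dual norm $\lambda$. Hence

$$\gamma\sum_ig(m_i)\le\lambda\le\max_i\|z_i\|_*\sum_ig(m_i).$$

The largest weight is therefore of order $\lambda$, and $m_*:=\min_im_i=t+O(1)$. By the definition of $\gamma$ we have $\|\hat\beta\|\ge m_*/\gamma$. Conversely, (3) and the boundedness of $xe^{-x}$ on $[0,\infty)$ give

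$$\lambda\|\hat\beta\|=m_*\sum_ig(m_i)+\sum_ig(m_i)(m_i-m_*)\le\lambda m_*/\gamma+O(\lambda).\qquad\square$$

**Proof of the theorem:** Let $m_i$ and $\tilde m_i$ be the margins for $C_e$ and $C$ at the same $\lambda$. Put $a_i=\min(m_i,\tilde m_i)$ and $\Delta_i=|m_i-\tilde m_i|$. The subdifferential in (3) is monotone, so

$$\sum_i(e^{-m_i}-g(\tilde m_i))(m_i-\tilde m_i)\ge0.$$

Replace $g(\tilde m_i)$ by $e^{-\tilde m_i}$, at an error of at most $be^{-sa_i}$ for some constant $b$. Since $1-e^{-\Delta}\ge\frac12\min(\Delta,1)$, we obtain

$$\frac12\sum_ie^{-a_i}\min(\Delta_i,1)\Delta_i\le b\sum_ie^{-sa_i}\Delta_i.$$

For small $\lambda$ we have $4be^{-(s-1)a_i}<1$. If $\Delta_i\ge4be^{-(s-1)a_i}$, the $i$th term on the right is at most half the $i$th term on the left. Otherwise it is at most $4b^2e^{-(2s-1)a_i}$. Lemma 2.2 now gives

$$\sum_ie^{-a_i}\min(\Delta_i,1)\Delta_i=O(\lambda^{2s-1}).$$

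So for each $i$, either $\Delta_i\le1$ or $a_i\ge(2s-1)t-O(1)$. In both cases $m_i$ and $\tilde m_i$ differ by $O(1)$ after truncation at $(2s-1)t$. By Lemma 2.2 the normalized margins are $\gamma m_i/t+O(1/t)$ and $\gamma\tilde m_i/t+O(1/t)$, which proves the claim. $\square$

## 3 Examples

**Two-layer ReLU networks**

Take the dictionary of units $(\theta\cdot\mathbf x)_+$, with $\theta$ on the Euclidean unit sphere of $\mathbb R^4$. A model is $F(\mathbf x)=\int(\theta\cdot\mathbf x)_+\,d\beta(\theta)$, and $\|\beta\|$ is the total variation.

The *edge* of a dictionary function $h$ is $\sum_ig(m_i)y_ih(\mathbf x_i)$. For an $l_1$ penalty, (3) says that all edges lie in $[-\lambda,\lambda]$. Functions used with a positive coefficient have edge $\lambda$, and those used with a negative coefficient have edge $-\lambda$.

Fix $1<L_1<L_2<L_3$. With $\sigma$ ranging over $\{\pm1\}^3$, the sample consists of:

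- the *inner points* $(\sigma_1,\sigma_2,\sigma_3,0)$, with label $+1$ and multiplicity $n_\sigma=2^{(\sigma_1+1)/2}\,2^{(\sigma_2+1)/2}\in\{1,2,4\}$;
- the *outer points* $(L_1\sigma_1,L_2\sigma_2,L_3\sigma_3,0)$, with label $+1$;
- the point $e_4$, with label $-1$.

There are $18+8+1=27$ observations.

**Theorem 3.1** *Let $C$ have exact order $s$, or let $C=C_e$ and $s=\infty$. Let $\Lambda=(1-\mu)L_2+\mu L_3$ be the point of $[L_2,L_3]$ closest to $2s-1$. On this sample $\gamma=1/3$, and for any choice of solutions $F_\lambda$ of (1),*

$$\lim_{\lambda\to0}\frac{F_\lambda(\mathbf x)}{\|\hat\beta(\lambda)\|}=\frac{(1-\mu)|x_2|+\mu|x_3|-(x_4)_+}{3}\quad\text{for all }\mathbf x\in\mathbb R^4.$$

*In particular, the normalized margins of the outer points tend to $\Lambda\gamma$.*

For $(L_1,L_2,L_3)=(2,3,4)$, the limiting classifiers are

$$\text{logistic: }\ \operatorname{sgn}\big(|x_2|-(x_4)_+\big),\qquad\text{exponential: }\ \operatorname{sgn}\big(|x_3|-(x_4)_+\big).$$

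They disagree when $x_4$ lies between $|x_2|$ and $|x_3|$, which by symmetry is one sixth of the sphere. Their outer margins are $3\gamma$ and $4\gamma$.

For general $s$, choose $L_2=2s-1$. Then, for every loss of exact order $s$, Theorem 2.1 fails at every higher truncation level. Letting $s\downarrow1$ shows that no level above $\gamma$ works for all losses satisfying (2).

**Proof** We identify the possible limits, compare the edges of the competing units, and then compute the quantity that decides between them. Put $t=\log(1/\lambda)$. It suffices to show that every sequence $\lambda\to0$ has a subsequence with the stated limit, so we pass to subsequences freely.

**Lemma 3.2** *In every solution, the positive units have $\theta_4=0$ and the only negative unit is $e_4$. Also $\gamma=1/3$. Along a subsequence, $\hat\beta/t$ converges weakly to a measure with mass $-1$ at $e_4$ and mass $\mu_j\ge0$ at each of $\pm e_j$, $j\le3$, where $\mu_1+\mu_2+\mu_3=1$.*

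**Proof** Project each positive unit onto the first three coordinates, and replace each negative unit $\theta$ by $(\theta_4)_+e_4$. No margin decreases. After the units are renormalized, the penalty is strictly smaller unless they already had the stated form.

For a unit vector $\theta\in\mathbb R^3$ and uniform $\sigma$,

$$\mathbb E(\theta\cdot\sigma)_+=\tfrac12\mathbb E|\theta\cdot\sigma|\le\tfrac12. \tag{4}$$

Equality requires $|\theta\cdot\sigma|$ to be constant, that is, $\theta=\pm e_j$. A model with positive mass $P$ and negative mass $N$ thus has $\mathbb EF(\sigma,0)\le P/2$, and its margin at $e_4$ is at most $N$. So $\gamma\le1/3$, and $(|x_1|-(x_4)_+)/3$ attains this value.

By Lemma 2.2, a weak limit of $\hat\beta/t$ has norm at most 3 and all margins at least 1. All the inequalities above are then equalities. The positive mass lies on the $\pm e_j$, and every inner margin equals 1. The latter forces equal masses at $e_j$ and $-e_j$. $\square$

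Let $\Lambda^*=\sum_j\mu_jL_j>1$. Each outer margin is $(\Lambda^*+o(1))t$, so the total weight of the outer points is

$$\varepsilon=\lambda^{\Lambda^*+o(1)}. \tag{5}$$

From here on we drop the fourth coordinate. Let $w_\sigma=n_\sigma g(F_\lambda(\sigma))$ be the total weight at an inner point. The weights are unique and the problem is invariant under $x_3\mapsto-x_3$, so $w_\sigma$ does not depend on $\sigma_3$. We may therefore write

$$8w_\sigma=W+A_1\sigma_1+A_2\sigma_2+I\sigma_1\sigma_2.$$

**Lemma 3.3** *We have $W=(2+o(1))\lambda$, $I=o(\lambda)$, $A_1,A_2=O(\varepsilon)$ and $\mu_1=0$. Moreover,*

$$\mu_2>0\ \Rightarrow\ \lambda\varepsilon=O(I^2),\qquad\quad\mu_3>0\ \Rightarrow\ I^2=O(\lambda\varepsilon). \tag{6}$$

**Proof** Let $U_{j\pm}=\sum_{\sigma:\sigma_j=\pm1}w_\sigma\sigma$. Explicitly,

$$2U_{1\pm}=(A_1\pm W,\ A_2\pm I,\ 0),\quad 2U_{2\pm}=(A_1\pm I,\ A_2\pm W,\ 0),\quad 2U_{3\pm}=(A_1,\ A_2,\ \pm W).$$

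The ratios $w_\sigma/\lambda$ are bounded, so we may assume they converge to some $w^*_\sigma$. The edge of the unit $\theta$, divided by $\lambda$, then converges uniformly to $\Psi(\theta)=\sum_\sigma w^*_\sigma(\theta\cdot\sigma)_+$.

By (3), $\Psi\le1$, with equality at $\pm e_j$ whenever $\mu_j>0$. The sum $\Psi(e_j)+\Psi(-e_j)$ is the same for all $j$, so equality holds at all six points. Near $\pm e_j$, the function $\Psi$ is linear with gradient $\lim U_{j\pm}/\lambda$. As $\pm e_j$ maximizes it on the sphere, this gradient is $\pm e_j$. Hence $W/\lambda\to2$ and $A_1,A_2,I=o(\lambda)$.

It follows that $\Psi(\theta)=\mathbb E|\theta\cdot\sigma|$. By the equality case of (4), all positive units in use approach the set $\{\pm e_j\}$.

In a fixed neighborhood of $\pm e_j$, the edge is $\theta\cdot V_{j\pm}$. Here $V_{j\pm}$ is $U_{j\pm}$ plus the weighted sum of the outer points with $\sigma_j=\pm1$. The direction of $V_{j\pm}$ eventually lies in that neighborhood, so $|V_{j\pm}|\le\lambda$. The only unit there that can be used is $V_{j\pm}/\lambda$, and only when $|V_{j\pm}|=\lambda$. Consequently

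$$Q_j:=2|V_{j+}|^2+2|V_{j-}|^2\le4\lambda^2,\quad\text{with equality if }\mu_j>0.$$

Put $S=W^2+A_1^2+A_2^2+I^2$. Then

$$4|U_{1\pm}|^2=S\pm2(WA_1+IA_2),\quad4|U_{2\pm}|^2=S\pm2(WA_2+IA_1),\quad4|U_{3\pm}|^2=S-I^2. \tag{7}$$

Let $\varepsilon_{j\pm}$ be the weight of the outer points with $\sigma_j=\pm1$. Since $U_{j\pm}=\pm\lambda e_j+o(\lambda)$, we have $|V_{j\pm}|^2=|U_{j\pm}|^2+2\lambda L_j\varepsilon_{j\pm}+o(\lambda\varepsilon)$. Therefore

$$Q_j=S-I^2\,\mathbf 1\{j=3\}+(4L_j+o(1))\lambda\varepsilon.$$

This gives $Q_1<Q_2$, so $\mu_1=0$. Comparing $Q_2$ with $Q_3$ gives (6).

Finally, $4\lambda^2=\max_jQ_j\le S+O(\lambda\varepsilon)$, so every quantity in (7) is at most $S+O(\lambda\varepsilon)$. Thus $WA_1+IA_2$ and $WA_2+IA_1$ are both $O(\lambda\varepsilon)$. As $I=o(W)$, we get $A_1,A_2=O(\varepsilon)$. $\square$

So the outer points favor $\pm e_3$ by an amount of order $\lambda\varepsilon$, while the interaction $I$ favors $\pm e_2$ by $I^2$. The size of $I$ is where the loss enters.

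**Lemma 3.4** *There is $B=B(\lambda)$, with $0\le B=O(t)$, such that*

$$(B+2+o(1))\,I=R+O(t\varepsilon). \tag{8}$$

*Here $R=0$ for the exponential loss. For a loss of exact order $s$, $R=(\kappa+o(1))\lambda^s$ with $\kappa\ne0$.*

**Proof** For a function $f$ on the cube, let $Df=\mathbb E[\sigma_1\sigma_2f(\sigma)]$. We apply $D$ to each term of the identity

$$\log w_\sigma+F_\lambda(\sigma)=\log n_\sigma+\log\big(e^{F_\lambda(\sigma)}g(F_\lambda(\sigma))\big). \tag{9}$$

Indexing $w$ by $(\sigma_1,\sigma_2)$, we have $64(w_{++}w_{--}-w_{+-}w_{-+})=4(WI-A_1A_2)$. By Lemma 3.3,

$$D\log w=\frac14\log\frac{w_{++}w_{--}}{w_{+-}w_{-+}}=\frac{(1+o(1))I+O(\varepsilon)}{2\lambda}.$$

A unit $\theta=V_{1\pm}/\lambda$ has output $\mathbf 1\{\sigma_1=\pm1\}\,\theta\cdot\sigma$. Applying $D$ gives $\pm\theta_2/2=(I+O(\varepsilon))/(4\lambda)$. The units $V_{2\pm}/\lambda$ give the same expression, and the units $V_{3\pm}/\lambda$ give zero. If $B$ is the total coefficient of the first four units, then

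$$DF_\lambda=B\,\frac{I+O(\varepsilon)}{4\lambda}.$$

The product form of $n_\sigma$ gives $D\log n=0$.

The last term of (9) vanishes for $C_e$. For exact order $s$ it equals $(c+o(1))e^{-(s-1)F_\lambda(\sigma)}$, where $e^{-F_\lambda(\sigma)}=(1+o(1))\lambda/(4n_\sigma)$. Applying $D$ to it gives

$$(c+o(1))\,4^{-s}(1-2^{1-s})^2\lambda^{s-1}.$$

Multiplying through by $4\lambda$ yields (8). $\square$

**Proof of the theorem:** Put $r=\sqrt{\lambda\varepsilon}$. By (5), $r=\lambda^{(1+\Lambda^*)/2+o(1)}$ and $t\varepsilon=o(r)$. Since $\mu_1=0$, we have $\Lambda^*\in[L_2,L_3]$.

**a.** Suppose $\Lambda^*<L_3$. Then $\mu_2>0$, and (6) and (8) give $r=O(|R|)$. This is impossible for $C_e$. For exact order $s$ it implies $\Lambda^*\ge2s-1$.

**b.** Suppose $\Lambda^*>L_2$. Then $\mu_3>0$, and (6) and (8) give $|R|=O(tr)$. For exact order $s$ this implies $\Lambda^*\le2s-1$.

Together these force $\Lambda^*=\Lambda$, so $\mu_3=\mu$ and $\mu_2=1-\mu$. Since $\|\hat\beta\|=3t+O(1)$, Lemma 3.2 gives the stated limit. $\square$

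The proof shows that for small $\lambda$ the solutions use at most seven units. After rescaling each unit, weight decay on both layers equals the $l_1$ penalty (see [12]). The theorem therefore also describes the global minimizers for bias-free networks of any finite width at least seven. Grouping units by activation pattern, as in Lemma 3.3, is a device familiar from [8].

**Boosting dictionaries**

Theorem 2.1 compares two paths without asserting that either converges. Convergence can in fact fail arbitrarily close to $\gamma$, for both $C_e$ and $C_l$. The following example is in the spirit of those for the Pólya algorithm in approximation theory [5].

Fix $1<\ell_0<\ell_1$. Take three observations, count the second twice, and use the $l_1$ penalty. The dictionary has margin vectors

$$h_k=\big(1-a_k-a_k^2,\ \ 1+a_k-a_k^2,\ \ \ell_{k\bmod2}\big),\qquad a_k=2^{-k},\ k\ge4,$$

together with their two limit points. Here $\gamma=1$.

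Under the model $th_k$, let $w_1,w_2,w_3$ be the total weights. The ratio $w_2/w_1$ is 2 at $t=0$, tends to 0, and is at least $2e^{-2a_kt}$. So it equals $(1+2a_k)/(1-2a_k)$ at some $t_k\ge\log(4/3)/(2a_k)$. At that point, the edge of a dictionary function with parameter $a$, divided by $w_1+w_2$, is

$$1+a_k^2-(a-a_k)^2+O(e^{-(\ell_0-1)t_k}).$$

Every function other than $h_k$ has $(a-a_k)^2\ge a_k^2/4$, and the error term is $o(a_k^2)$. For large $k$, then, $h_k$ alone has the largest edge $\lambda_k$. By (3), $t_kh_k$ is the solution at $\lambda_k$, and $\lambda_k\to0$. The third normalized margin thus alternates between $\ell_0$ and $\ell_1$.

## 4 A necessary and sufficient condition on the penalty

We now ask which norms exclude these phenomena on all samples.

A compact convex set $K$ is *locally nonconical* [2] if, whenever $x,y,x_k\in K$ and $x_k\to x$,

$$x_k+\tfrac12(y-x)\in K\quad\text{for all large }k. \tag{10}$$

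A closely related property of norms goes back to Brown [3]. Call a loss *admissible* if it is continuous, positive, non-increasing and satisfies (2). A *lexicographic maximizer* is a point of the unit ball whose margins, sorted in increasing order, are lexicographically largest. One exists by compactness.

**Theorem 4.1** *For a norm on $\mathbb R^d$ with unit ball $K$, the following are equivalent.*

1. *$K$ is locally nonconical.*
2. *On every separable sample, the normalized margins of all admissible losses converge to one common vector, that of a lexicographic maximizer.*
3. *On every separable sample, the normalized margins of every strictly convex admissible loss converge.*

That 1 implies 2 is a short exchange argument. It has precedents for polytopes [1] and for penalty methods in "tubular" convex programs [4]. Our contribution is the necessity of the condition.

**Proof** Clearly 2 implies 3.

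**a. 1 implies 2.** Let $y$ be a lexicographic maximizer. Along a sequence $\lambda_k\to0$, write $\hat\beta(\lambda_k)=t_kx_k$ with $\|x_k\|=1$ and $x_k\to x$. The optimal value of (1) tends to 0 and $C>0$, so $t_k\to\infty$. Comparison with $t_ky$, using (2), shows that $x$ has minimal margin $\gamma$, as in [10].

Suppose $J=\{i:z_i\cdot x\ne z_i\cdot y\}$ is nonempty, and let $a=\min_{i\in J}z_i\cdot x>0$. Lexicographic maximality gives $\min_{i\in J}z_i\cdot y\ge a$. So every margin of $(x+y)/2$ on $J$ is strictly above $a$.

By (10), $\tilde x_k=x_k+(y-x)/2$ eventually lies in $K$. Outside $J$ it has exactly the margins of $x_k$. On $J$, by (2), the total loss of $t_k\tilde x_k$ is eventually smaller than that of $t_kx_k$. This contradicts optimality, so $J$ is empty.

**b. 3 implies 1.** Suppose (10) fails for all $k$, and put $e=y-x$. Let $\pi$ be the quotient map by the line through $e$. Give the quotient the norm with unit ball $\pi K$; its dual space is $e^\perp$. Fix $\phi$ with $\phi\cdot e=1$. For $v\in\pi K$, let $\tau(v)$ be the point of $K\cap\pi^{-1}(v)$ that maximizes $\phi$.

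**Lemma 4.2** *There are unit vectors $u_k\to u$ in the quotient with $\limsup_k\phi\cdot\tau(u_k)\le\phi\cdot\tau(u)-\frac12$.*

**Proof** Let $u=\pi x$. We have $\phi\cdot\tau(\pi x_k)<\phi\cdot x_k+\frac12$, whereas $\phi\cdot\tau(u)\ge\phi\cdot x+1$. The concave function $\phi\cdot\tau$ is continuous in the interior of $\pi K$, so $\|u\|=1$.

Put $r_k=\|\pi x_k\|\to1$ and $u_k=\pi x_k/r_k$. The point $r_k\tau(u_k)$ lies in $K$ and projects to $\pi x_k$. Hence $r_k\,\phi\cdot\tau(u_k)\le\phi\cdot\tau(\pi x_k)$, and the claim follows. $\square$

We build a sample and a loss whose path passes alternately near $\tau(u_k)$ and $\tau(u)$.

*The sample.* Choose $\nu_k\in\partial\|u_k\|\subset e^\perp$. Along a subsequence, $\nu_k\to\nu\in\partial\|u\|$ and no $u_k$ is parallel to $u$. In particular $q=d-1\ge2$.

Choose $b_1,\dots,b_q$ that sum to zero and span $\{b\in e^\perp:b\cdot u=0\}$. For a generic choice, the numbers $b_1\cdot u_k,\dots,b_q\cdot u_k$ are distinct for every $k$. The vectors $z_i=\nu+b_i$ form a basis of $e^\perp$, have average $\nu$, and satisfy $z_i\cdot u=1$. After taking a subsequence and relabeling,

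$$z_1\cdot u_k<\dots<z_q\cdot u_k,\qquad\|u_k-u\|\le100^{-k}.$$

Now replace $(u_k,\nu_k)$ by $(u,\nu)$ for all even $k$.

The sample has $i$ copies of $z_i$ for $1\le i\le q$, and one copy of $z_0=\phi+L\nu$. Take $L$ so large that $z_0\cdot\tau(u_k)\ge2$ for all large $k$. This sample spans $\mathbb R^d$ and is separated by $\tau(u)$.

*The loss.* Write $\nu_k=\sum_{i=1}^q\omega_{ik}z_i$, so that $\omega_{ik}\to1/q$. Put

$$t_k=10^k,\qquad m_{ik}=t_k\,z_i\cdot u_k=t_k+o(1),\qquad c_{ik}=e^{m_{ik}}\omega_{ik}/i.$$

Discard finitely many $k$, so that the bound on $z_0$ holds, $c_{1k}>\dots>c_{qk}>0$, and $2t_{k-1}<m_{ik}<2t_k$. Set $m_{q+1,k}=2t_k$.

We define a positive non-increasing step function $\psi$ in stages. Let $p_k$ be its value just to the left of $m_{1k}$, starting from the constant value 1. At stage $k$:

- put $\lambda_k=p_k/c_{1k}$;
- set $\psi=\lambda_kc_{ik}$ on $[m_{ik},m_{i+1,k})$ for $1\le i\le q$ (for even $k$, only the last interval is nonempty);
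- set $\psi=p_{k+1}$ on $[2t_k,m_{1,k+1})$, where $p_{k+1}\in(0,\lambda_kc_{qk}]$ is chosen below.

Let $C(m)=\int_m^\infty e^{-v}\psi(v)\,dv$. This loss is strictly convex. It satisfies $C(m+\delta)\le e^{-\delta}C(m)$ for $\delta\ge0$, so it is admissible. Also $\lambda_k\to0$.

*The path.* For both parities of $k$, we have $-\lambda_k\omega_{ik}/i\in\partial C(m_{ik})$. Since $\nu_k\in\partial\|u_k\|$, the point $t_ku_k$ minimizes the strictly convex function

$$G_k(v)=\sum_{i=1}^qi\,C(z_i\cdot v)+\lambda_k\|v\|$$

on the quotient. Comparing $\beta=\hat\beta(\lambda_k)$ with $t_k\tau(u_k)$ in (1) gives

$$[G_k(\pi\beta)-G_k(t_ku_k)]+\lambda_k(\|\beta\|-\|\pi\beta\|)+C(z_0\cdot\beta)\le C(t_k\,z_0\cdot\tau(u_k))\le p_{k+1}.$$

The three terms on the left are nonnegative. Near $t_ku_k$, the function $G_k-G_k(t_ku_k)$ does not depend on $p_{k+1}$ or on later stages. By convexity, letting $p_{k+1}\to0$ forces $\pi\beta\to t_ku_k$, uniformly over the later stages. The second term then forces $\|\beta\|\to t_k$, and the third gives $z_0\cdot\beta\ge t_k\,z_0\cdot\tau(u_k)$. Since $z_0\cdot e=1$, these facts imply $\beta/t_k\to\tau(u_k)$.

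We can therefore choose $p_{k+1}$ so that the normalized solution at $\lambda_k$ lies within $1/k$ of $\tau(u_k)$, whatever is chosen later. By Lemma 4.2 the normalized solutions do not converge. The sample spans $\mathbb R^d$, so neither do their margins. $\square$

### 4.1 Common penalties

Polytopes satisfy (10). A constraint that is tight at both $x$ and $y$ is unaffected by the shift, and every other constraint is slack at their midpoint. Strictly convex balls satisfy (10) because the midpoint of two distinct points is interior. So for admissible losses, finite dictionaries and all $1\le p\le\infty$, the limiting margins in [10] are loss-independent with no uniqueness assumption.

The double cone $|a|+\sqrt{b^2+c^2}\le1$ violates (10). Take $x=(0,1,0)$, $y=(1,0,0)$ and $x_k=(0,\cos\frac1k,\sin\frac1k)$. The shifted point has norm $\frac12+\sqrt{\frac54-\cos\frac1k}>1$.

Condition (10) passes to linear sections. It therefore fails for the following norms, each of which has the double cone as a section:

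- the group lasso with at least two groups, one of size at least two;
- the spectral norm on matrices of size at least $2\times2$, through $\begin{pmatrix}a+b&c\\c&a-b\end{pmatrix}$;
- the nuclear norm on matrices of size at least $2\times3$, through $\begin{pmatrix}a&0&0\\0&b&c\end{pmatrix}$.

For each of these norms, some strictly convex admissible loss has a non-convergent normalized path on some separable sample.

## 5 Discussion

Why does the number 3 appear? The closest points carry weight of order $\lambda$. Switching from the exponential to the logistic loss changes those weights by a relative amount $\lambda$. Adapting the model to this change is a second-order gain, worth about $\lambda\cdot\lambda^2$. An observation at $\Lambda$ times the minimal margin carries weight about $\lambda^\Lambda$, so it can be overruled once $\Lambda>3$. Theorem 3.1 shows that a standard model class realizes this possibility, and that the resulting predictions change.

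Our examples rely on exact ties among margin maximizers, as any example must by [10], and we make no claim about how often such ties arise. The results concern global minimizers of (1) and positive losses, which excludes the hinge loss. We leave open whether gradient descent on ReLU networks has a comparable threshold.

## References

[1] Abernethy, J., Schapire, R.E. & Syed, U. (2024). Lexicographic optimization: algorithms and stability. *AISTATS*.

[2] Akemann, C.A., Shell, G.C. & Weaver, N. (2001). Locally nonconical convexity. *Journal of Convex Analysis* 8.

[3] Brown, A.L. (1964). Best $n$-dimensional approximation to sets of functions. *Proc. London Mathematical Society* 14.

[4] Champion, T. (2002). Tubularity and asymptotic convergence of penalty trajectories in convex programming. *SIAM Journal on Optimization* 13.

[5] Egger, A. & Huotari, R. (1989). The Pólya algorithm on convex sets. *Journal of Approximation Theory* 56.

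[6] Ji, Z., Dudík, M., Schapire, R.E. & Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses. *COLT*.

[7] Nacson, M.S., Gunasekar, S., Lee, J., Srebro, N. & Soudry, D. (2019). Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. *ICML*.

[8] Pilanci, M. & Ergen, T. (2020). Neural networks are convex regularizers. *ICML*.

[9] Rosset, S., Swirszcz, G., Srebro, N. & Zhu, J. (2007). $l_1$ regularization in infinite dimensional feature spaces. *COLT*.

[10] Rosset, S., Zhu, J. & Hastie, T. (2003). Margin maximizing loss functions. *NIPS*.

[11] Rosset, S., Zhu, J. & Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research* 5.

[12] Wei, C., Lee, J., Liu, Q. & Ma, T. (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
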